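# Forgetting Laws for the Delta Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-space model follows a change of sampling rate by rescaling its step size. We ask what an unmodified DeltaNet layer does under the same refinement, and whether the continuity of its data determines what it forgets. For a scalar signal with Hurst index $H$ and a nondegenerate key map, the layer has a limit that is independent of its gate and changes abruptly at $H=1/2$. Memory is transported without loss for $H>1/2$, damped for $H=1/2$, and erased for $H<1/2$. In the last regime we determine the whole singular spectrum. Over $N$ samples, direction $r$ contracts at log-rate $N^{(1-2H)^r}$, with an explicit constant, and the order of convergence in key dimension $d$ is $H(1-2H)^{d-1}$. For arbitrary key sequences, we prove a sharp, dimension-free inequality between lost memory volume and the task continuity score of Yu, Lyu and Erichson.

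## 1 Introduction

Yu, Lyu and Erichson (2026) call a sequential model continuous when its outputs converge as a fixed signal is sampled more finely. They prove such convergence for S4 and S6 on Lipschitz inputs. They also introduce a continuity score for datasets, which they relate to model behavior by experiment.

One row of their Table 1 lies outside this theory. The normalized gap of DeltaNet (Schlag et al., 2021; Yang et al., 2024) falls from $0.494$ to $0.083$ as the task becomes continuous, so it follows the trend of S4. Yet each DeltaNet token erases a fixed fraction of the memory in one direction, and doubling the sampling rate doubles the number of erasures. This raises our question:

> *Does the delta rule have a limit under temporal refinement, and does the continuity of the data determine what it forgets?*

Appendix A discusses earlier work. Our contributions are the following.

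1. **We identify three refinement limits** (Theorem 1). They cover smooth inputs, rough inputs, and the boundary between them. The boundary contains the Ornstein–Uhlenbeck process, which Yu et al. test but which is not Lipschitz.
2. **We show that the continuity score measures forgetting** (Theorem 2). With geometric lag weights set by the gate, the score bounds the lost memory volume for every key sequence. The bound is an equality to leading order for slowly turning keys.
3. **We find a cascade of time scales** (Theorem 3). On rough inputs, each forgotten direction acts as the key for the next. We obtain all the resulting exponents and constants.

## 2 A geometric framework for the delta rule

A head with key dimension $d\ge2$ treats its value channels independently, so we follow one channel. Given unit keys $k_j\in\mathbb R^d$, values $v_j\in\mathbb R$ and gates $\beta_j\in[0,1]$, its state is
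$$
s_j=(I-\beta_jk_jk_j^\top)s_{j-1}+\beta_jv_jk_j,\qquad s_0=0. \tag{1}
$$
The output is the inner product of $s_j$ with a query. Old content is propagated by
$$
\Phi_j=(I-\beta_jk_jk_j^\top)\cdots(I-\beta_1k_1k_1^\top),
$$
whose singular values we write as $\sigma_1\ge\dots\ge\sigma_d$.

In Sections 3 and 5 the input is a scalar signal $u:[0,1]\to\mathbb R$, as in the analysis of Yu et al. We put $\tau=1/N$ and $u_j=u(j\tau)$, and take $k_j=\kappa(u_j)$, $v_j=\varphi(u_j)$, $\beta_j=\beta(u_j)$. The layer does not depend on $\tau$. We make two assumptions.

- **The layer.** The maps $\kappa,\varphi,\beta$ are smooth, $\|\kappa\|=1$, $0<\beta<1$, and $\kappa,\kappa',\dots,\kappa^{(d-1)}$ are linearly independent at every point. Normalized Fourier features with distinct positive frequencies qualify, as do normalized exponentials with distinct slopes.
- **The signal.** For $H\in(1/2,1]$, $u$ is any path that is Hölder of every order below $H$. For $H\in(0,1/2]$, $u$ is a fractional Brownian motion $W$ plus a Lipschitz path, which may depend on $W$. We normalize $\mathbb E(W(t)-W(t'))^2=|t-t'|^{2H}$.

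Gram–Schmidt applied to $\kappa,\dots,\kappa^{(d-1)}$ gives the Frenet frame $e_0=\kappa,e_1,\dots,e_{d-1}$ and curvatures $c_i=e_i^\top e_{i-1}'>0$ for $1\le i<d$. Let $s_*(u)$ be the state that interpolates the value map to order $d-1$ at $u$:
$$
s_*(u)^\top\kappa^{(i)}(u)=\varphi^{(i)}(u),\qquad 0\le i<d .
$$
Differentiation shows that $s_*'$ is orthogonal to $e_0,\dots,e_{d-2}$. We define $c_d$ by $s_*'=-c_de_{d-1}$.

Give a state $s$ the coordinates $y_i=e_i(u)^\top(s-s_*(u))$ for $i<d$, and set $y_d=1$. For fixed $s$ we have $\partial_uy=\Omega(u)y$, where the only nonzero entries of $\Omega$ are
$$
\Omega_{i-1,i}=c_i\quad(1\le i\le d),\qquad \Omega_{i,i-1}=-c_i\quad(1\le i<d).
$$
The update (1) multiplies $y_0$ by $1-\beta$. We write $\Omega_+$ for $\Omega$ with row and column $0$ removed, and $O(u,u')$, $O_+(u,u')$ for the propagators of $\Omega,\Omega_+$ from $u'$ to $u$. On vectors with $y_d=0$, the map $O_+$ is parallel transport on the sphere along $\kappa$. Matrix units are denoted by $E_{il}$.

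## 3 Does the delta rule have a continuous limit?

For $H\ge1/2$, define $s(t)=s_*(u(t))+\sum_{i=1}^{d-1}Y_i(t)e_i(u(t))$, where $Y=O_+(u(t),u(0))X$ and
$$
X'=-\mathbb 1_{\{H=1/2\}}\,\tfrac12c_1(u)^2P(u)X,\qquad P(u)=O_+(u(0),u)\,E_{11}\,O_+(u,u(0)). \tag{2}
$$
Here $X(0)$ consists of the coordinates $y_1,\dots,y_d$ of the zero state at $u(0)$. For $H<1/2$, define $s(t)=s_*(u(t))$.

**Theorem 1.** *Fix $t_0\in(0,1)$. Almost surely, as $\tau\to0$,*
$$
\max_{t_0\le j\tau\le1}\|s_j-s(j\tau)\|\le
\begin{cases}
\tau^{\,2H-1-o(1)}, & H>1/2,\\
\tau^{\,\eta}\ \text{ for some }\eta>0, & H=1/2,\\
\tau^{\,H(1-2H)^{d-1}-o(1)}, & H<1/2 .
\end{cases}
$$
*The last exponent is exact unless $c_d(u(t))$ vanishes throughout $[t_0,1]$.*

All proofs are in Appendix B. The gate appears in none of the three limits. For $H>1/2$ the limit depends only on $u(0)$ and $u(t)$, and for $H<1/2$ only on $u(t)$. Thus the refined layer can remember the intervening path only at Brownian roughness.

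**An example.** Take $\kappa=(\cos u,\sin u)$, $\varphi(u)=u$ and the query $\kappa'(u)$, and let $u$ be a fractional Brownian motion. Then $c_1=1$ and $c_2=-u$. For every gate, the limiting output is
$$
-\tfrac12u(t)^2\quad(H>\tfrac12),\qquad
-\int_0^te^{-(t-t')/2}u\,du\quad(H=\tfrac12,\ \text{Itô}),\qquad
1\quad(H<\tfrac12).
$$

## 4 Does task continuity determine forgetting?

In this section the keys and gates are arbitrary. Even a constant key erases one direction, so we measure the loss of volume in the other $d-1$:
$$
F=-\log\big(\sigma_1\cdots\sigma_{d-1}\big)(\Phi_L).
$$
Write $\gamma_j=1-\beta_j$, and let $\angle$ denote the angle between lines. We compare $F$ with a statistic that involves only pairs of keys:
$$
D=\frac12\sum_{1\le i<j\le L}\beta_i\,\gamma_{i+1}\cdots\gamma_{j-1}\,\beta_j\,\sin^2\angle(k_i,k_j).
$$

**Theorem 2.** *For all unit keys and all gates in $[0,1]$, we have $F\ge D$. If $\angle(k_{j-1},k_j)\le\delta\beta_j$ for all $j\ge2$, with $\delta\le1/7$, then also*
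$$
(1-43\delta^2)F\le D+4\delta^2 .
$$

No constant depends on $d$ or $L$. The second inequality shows that the factor $1/2$ in $D$ cannot be increased.

Now apply the metric of Yu et al. to the keys, with the kernel $K(k,k')=(k^\top k')^2$. If $K_\infty<1$ is the mean similarity of far-apart keys, their lag-$t$ score is
$$
\mu_t=\frac{\mathbb EK(k_j,k_{j+t})-K_\infty}{1-K_\infty},
$$
where the mean is over sequences and valid positions. Grouping the terms of $D$ by lag gives the following.

**Corollary 1.** *For a constant gate $\beta$ and any dataset of length-$L$ sequences,*
$$
\mathbb EF\ \ge\ \mathbb ED=\frac{1-K_\infty}{2}\sum_{t=1}^{L-1}(L-t)\,\beta^2(1-\beta)^{t-1}(1-\mu_t).
$$

For $L\gg1/\beta$, the right side per token is approximately $\tfrac12\beta(1-K_\infty)(1-\mu)$, where $\mu=\sum_t\beta(1-\beta)^{t-1}\mu_t$. Yu et al. leave the lag weights of their aggregate score free. The delta rule selects geometric ones.

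## 5 Beyond volume: How fast is each direction forgotten?

For $H<1/2$, define
$$
\ell_0=-\log(1-\beta),\qquad
\ell_1=\frac{c_1^2}{2}\sum_{t\ge1}\beta^2(1-\beta)^{t-1}t^{2H},\qquad
\ell_{r+1}=\frac{\Gamma(1+2H)}{2}\,c_{r+1}^2\,\ell_r^{\,1-2H},
$$
where the recursion runs over $1\le r\le d-2$. These are positive functions of $u$.

**Theorem 3.** *Let $H<1/2$. Almost surely, for $r=0,\dots,d-1$,*
$$
\lim_{N\to\infty}\frac{-\log\sigma_{d-r}(\Phi_N)}{N^{(1-2H)^r}}=\int_0^1\ell_r(u(t))\,dt .
$$
*Moreover, for each $t_0\in(0,1)$,*
$$
\lim_{N\to\infty}N^{2H(1-2H)^{d-1}}\,\frac1N\sum_{t_0\le j\tau\le1}\|s_j-s_*(u_j)\|^2
=\frac{\Gamma(1+2H)}2\int_{t_0}^1\frac{c_d(u(t))^2}{\ell_{d-1}(u(t))^{2H}}\,dt .
$$

Informally, a direction erased at rate $\lambda$ lags behind the signal by a time $1/\lambda$, and hence by an angle of order $\lambda^{-H}$. This misalignment erases the next Frenet direction at rate $\lambda\cdot\lambda^{-2H}$. That direction then lags in turn, so the map $\lambda\mapsto\lambda^{1-2H}$ is iterated.

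A Taylor expansion at the token scale would instead suggest the rates $N^{1-2rH}$, under which every direction with $r>1/(2H)$ survives. Theorem 3 shows that none does. For $d=4$ and $H=1/4$, the rates are $N,N^{1/2},N^{1/4},N^{1/8}$, and the order of convergence is $1/32$.

## 6 Conclusion

On scalar signals, the delta rule converges under refinement without any rescaling, but the roughness of the data decides what it converges to. On arbitrary data, the continuity score gives a sharp lower bound on how much it forgets. For this layer, model continuity and task continuity are therefore linked by exact formulas.

## A Related Work

**Continuous Formulations.** Lei et al. (2025) and Nazari and Rusch (2026) read (1) as an Euler step of a gradient flow, with the gate as the step size. We use the exact rank-one flow of Lei et al. to embed (1) in continuous time. Chang et al. (2026) prove a dense-grid limit for a Mamba-3 surrogate. Like Yu et al. (2026), they assume Lipschitz inputs and a per-token decay that vanishes with the mesh. We assume neither.

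**Forgetting in the Delta Rule.** Hartl et al. (2026) estimate retention from the mean update. Sabău (2026) bounds the mean half-life of a write in terms of the dimension and the mean gate, using an argument of Hu et al. (2026) for dependent tokens. These bounds concern different quantities from ours and do not involve the similarity of keys at nearby times.

**Adiabatic Limits.** For smooth paths, it is classical that frequent projection or strong damping produces parallel transport (Aharonov and Vardi, 1980; Avron et al., 2012). The case $H>1/2$ of Theorem 1 is a Hölder version of this effect, and the damping at $H=1/2$ is an Itô-type correction to it. To our knowledge, the regime $H<1/2$ and the inequality of Theorem 2 are new.

**Techniques.** The normalized iteration in B.1 is that of Oja (1982). Removing a scalar driving signal by its flow is due to Doss (1977) and Sussmann (1978). Decoupling fast and slow variables by a Riccati equation is standard (Chang, 1972). Our addition is a class of graded systems that is closed under this decoupling, so that it can be iterated.

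## B Proof of Theoretical Results

We first prove Theorem 2. Theorems 1 and 3 then rest on two lemmas. Lemma 1 removes the fastest direction of a system, and Lemma 2 averages the damping that this leaves on the next direction.

### B.1 Proof of Theorem 2

**An identity.** The adjugate of $I-\beta_jk_jk_j^\top$ is $M_j=\gamma_jI+\beta_jk_jk_j^\top$. Since $\|\operatorname{adj}\Phi_L\|=\sigma_1\cdots\sigma_{d-1}$, we have $e^{-F}=\|M_L\cdots M_1\|$. For the first inequality we may assume $F<\infty$.

Choose a unit vector $w_0$ attaining this norm. Put $x_j=\|M_jw_{j-1}\|$ and $w_j=M_jw_{j-1}/x_j$, so that $F=-\sum\log x_j$. With $\theta_j=\angle(w_{j-1},k_j)$ and $\psi_j=\angle(w_j,k_j)$,
$$
x_j\cos\psi_j=\cos\theta_j,\qquad x_j\sin\psi_j=\gamma_j\sin\theta_j,\qquad 1-x_j^2=\beta_j(1+\gamma_j)\sin^2\theta_j .
$$
In particular $\gamma_j\le x_j\le1$.

The matrix $R_j=w_jw_j^\top-\gamma_jw_{j-1}w_{j-1}^\top-\beta_jk_jk_j^\top$ is supported on a plane containing $k_j$ and $w_{j-1}$. In a suitably oriented orthonormal basis of this plane beginning with $k_j$, substitution gives
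$$
R_j=\frac{\beta_j\gamma_j\sin^2\theta_j}{x_j}
\begin{pmatrix}\cos(\theta_j+\psi_j)&\sin(\theta_j+\psi_j)\\ \sin(\theta_j+\psi_j)&-\cos(\theta_j+\psi_j)\end{pmatrix}. \tag{3}
$$
Hence $\beta_j\sin^2\theta_j+\|R_j\|=(1-x_j^2)\dfrac{x_j+\gamma_j}{x_j(1+\gamma_j)}$. The fraction is nondecreasing in $\gamma_j\in[0,x_j]$, so
$$
1-x_j^2\ \le\ \beta_j\sin^2\theta_j+\|R_j\|\ \le\ 2(1-x_j). \tag{4}
$$

Set $k_0=w_0$, $\beta_0=1$ and $R_0=0$. Let $\bar D\ge D$ be the sum defining $D$ with $i=0$ included. Iterating the definition of $R_j$ gives
$$
w_{j-1}w_{j-1}^\top=\sum_{0\le i<j}\gamma_{i+1}\cdots\gamma_{j-1}\,(\beta_ik_ik_i^\top+R_i),
$$
and the coefficients of the $k_ik_i^\top$ sum to one. Evaluate this quadratic form at $k_j$, multiply by $\beta_j$ and sum over $j$:
$$
2\bar D=\sum_j\beta_j\sin^2\theta_j+\sum_{i<j}\pi_{ij}\,k_j^\top R_ik_j,\qquad \pi_{ij}=\gamma_{i+1}\cdots\gamma_{j-1}\beta_j . \tag{5}
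$$

**The first inequality.** In independent trials with success probabilities $\beta_l$, the number $\pi_{ij}$ is the probability that the first success after $i$ occurs at $j$. Thus $\sum_j\pi_{ij}\le1$. Now (4) and (5) give $D\le\sum_j(1-x_j)\le F$.

**The second inequality.** Suppose first that $\beta_1=\beta_L=1$. We may take $w_0=k_1$, and then $\bar D=D$.

We claim that $\psi_j\le2\delta$ and $\theta_j\le3\delta$ for all $j$; in particular, no $x_j$ vanishes. Both angles are zero at $j=1$. If $\psi_{j-1}\le2\delta$, then $\theta_j\le\theta:=(2+\beta_j)\delta$, and
$$
\psi_j\le\arctan(\gamma_j\tan\theta)\le\theta-\tfrac12\beta_j\sin2\theta\le2\delta .
$$
The middle step uses $\partial_\gamma\arctan(\gamma\tan\theta)\ge\frac12\sin2\theta$ on $[0,1]$. The last uses $4\delta\le2\theta\le\pi/2$.

Fix $i<L$. Let $J$ be the first success after $i$, and put $S=\sum_{l>i}\beta_l\mathbb 1_{\{J\ge l\}}$. Then $\mathbb ES=\sum_l\mathbb P(J=l)=1$. Given $J\ge l$, the part of $S$ from $l$ onward also has mean one, so $\mathbb ES^2\le2$.

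By (3), the positive eigenvector of $R_i$ lies within $3\delta$ of $k_i$, and hence within $(3+S)\delta$ of $k_J$. Therefore
$$
\sum_j\pi_{ij}k_j^\top R_ik_j\ \ge\ \|R_i\|\big(1-2\delta^2\,\mathbb E(3+S)^2\big)\ \ge\ (1-34\delta^2)\|R_i\| .
$$
Also $R_L=0$, and $1-x_j^2\ge-2x_j^2\log x_j$ with $x_j^2\ge1-9\delta^2$. So (4) and (5) give
$$
D\ge(1-34\delta^2)(1-9\delta^2)F\ge(1-43\delta^2)F .
$$

For general gates, raise $\beta_1$ and $\beta_L$ to one. This preserves the hypothesis. It multiplies $\Phi_L$ by projections, so $F$ does not decrease. In $D$ it changes only the terms with $i=1$ or $j=L$. The new terms with $i=1$ total at most $\frac12\delta^2\mathbb ES^2\le\delta^2$. Running the trials backward, those with $j=L$ total at most $\frac12\delta^2\mathbb E(1+S)^2\le\frac52\delta^2$. Thus $D$ grows by at most $4\delta^2$. ∎

### B.2 Removing the fastest direction

Fix a path. We write $f\prec g$, or $f=O_\prec(g)$, if for every $\varepsilon>0$ we have $|f|\le N^\varepsilon g$ for all large $N$, uniformly in the time variables. The constant $\eta>0$ may decrease finitely many times.

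Let $U=u_j$ on $((j-1)\tau,j\tau]$ and $U(0)=u(0)$. Then
$$
U(t)-U(t')\prec(|t-t'|+\tau)^H,\qquad U-u\prec\tau^H .
$$
Let $\Omega$ be any smooth tridiagonal matrix with zero diagonal, indexed from $0$, and let $O$ be its propagator. The notation
$$
dy=\Omega(U)y\,dU-B(t)y\,dt \tag{6}
$$
means that $x=O(u(0),U)y$ is absolutely continuous and $x'=-O(u(0),U)By$. Forcing terms are interpreted in the same way.

The flow $s'=-N\ell_0(U)\big(\kappa(U)^\top s-\varphi(U)\big)\kappa(U)$ reproduces (1) exactly at the grid points. So the layer is the system (6), with the $\Omega$ of Section 2 and $B=N\ell_0(U)E_{00}$.

At a rate $\lambda\ge1$, we call a function $f$

- *slow* if $f\prec1$ and $f(t)-f(t')\prec(\lambda|t-t'|+\lambda\tau)^H$;
- *negligible* if $f\prec\lambda$ and $\int_{t'}^tf\prec N^{-\eta}(1+\lambda(t-t'))$ for $t'\le t$.

Products of slow functions are slow. We also have:

**(S)** *If $\lambda\le N^{1-\eta}$, a negligible function times a slow function is negligible.*

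To see this, cut $[t',t]$ into at most $1+N^{\eta/2}\lambda(t-t')$ pieces of length at most $N^{-\eta/2}/\lambda$. Freezing the slow factor shows that each piece contributes $O_\prec(N^{-\eta}+N^{-\eta(1+H)/2})$.

Let $\lambda=N^a$ with $0<a\le1$, and put $h=\lambda^{-H}$ and $b=B_{00}$. We call (6) *graded with rate $\lambda$ and profile $\ell$* if $\ell$ is smooth and positive, $b-\lambda\ell(U)$ is negligible at rate $\lambda$, and
$$
B_{il}\prec\lambda\,(hN^{-\eta})^{i+l}.
$$
The layer is graded with rate $N$ and profile $\ell_0$. For a graded system there are constants $c,C>0$ such that, for large $N$,
$$
c\lambda(t-t')-1\ \le\ \Lambda(t',t):=\int_{t'}^tb\ \le\ C\lambda(t-t')+1 . \tag{7}
$$
The same holds if $b$ is changed by $O_\prec(\lambda N^{-\eta})$.

Define the lagged signal by $\bar u'=b(U-\bar u)$ and $\bar u(0)=u(0)$. The lag $z=U-\bar u$ satisfies
$$
z(t)=e^{-\Lambda(0,t)}(U(t)-U(0))+\int_0^tb(t')e^{-\Lambda(t',t)}(U(t)-U(t'))\,dt'\prec h .
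$$
Hence $\bar u'\prec\lambda h$, and $z/h$ is slow.

**Lemma 1.** *For a graded system there is an invertible matrix $T(t)=I+O_\prec(h)$, with $T(0)=I$, such that $(\xi,y^+)=Ty$ satisfies*
$$
\xi'=-\tilde b\,\xi,\qquad dy^+=\Omega_+(U)y^+dU-B^+y^+dt+g\,\xi\,dt .
$$
*Here $\tilde b-b\prec\lambda N^{-\eta}$, $g\prec\lambda h$, and $B^+_{il}\prec\lambda h^{i+l}$ for $i,l\ge1$. Moreover,*
$$
B^+_{11}=-(\Omega_{01}\Omega_{10})(U)\,bz^2+O_\prec(\lambda h^2N^{-\eta}),
\qquad
\xi=y_0-\Omega_{01}(U)zy_1+O_\prec(hN^{-\eta})\|y\| . \tag{8}
$$
*If the last rows of $\Omega$ and $B$ vanish, so do those of $B^+$ and $g$, and $T$ preserves the last coordinate.*

*Proof.* **Step 1: the lagged frame.** The vector $p=O(\bar u,U)y$ solves $p'=Gp$, where
$$
G=bz\,\Omega(\bar u)-\hat B,\qquad \hat B=O(\bar u,U)\,B\,O(U,\bar u).
$$
Since $\Omega$ is tridiagonal, the Dyson series gives $O_{il}\prec h^{|i-l|}$ for both factors. The grading then gives
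$$
\hat B_{il}=b\,O_{i0}(\bar u,U)\,O_{0l}(U,\bar u)+O_\prec(\lambda h^{i+l}N^{-\eta})\prec\lambda h^{i+l}.
$$
Up to $O_\prec(h^2)$, we have $O_{00}=1$, $O_{01}(U,\bar u)=\Omega_{01}z$ and $O_{10}(\bar u,U)=-\Omega_{10}z$. In particular, the two leading terms of $G_{01}$ cancel. For $i,l\ge1$ we obtain
$$
G_{00}+b\prec\lambda N^{-\eta},\quad G_{01}\prec\lambda hN^{-\eta},\quad G_{0i},G_{i0}\prec\lambda h^i,\quad G_{il}\prec\lambda h^{\max(1,|i-l|)}. \tag{9}
$$

**Step 2: the invariant graph.** Let the row vector $n$ solve
$$
n'=G_{00}n+G_{0+}-nG_{++}-(nG_{+0})n,\qquad n(0)=0,
$$
where $+$ denotes the indices from $1$ on. Fix a small $\varepsilon>0$ and put $\bar h=N^\varepsilon h$. As long as $|n_i|\le\bar h^i$ for all $i$, (9) gives
$$
n_l'+bn_l\prec\lambda N^{-\varepsilon}\bar h^l .
$$
For the term $nG_{++}$ this uses $i+\max(1,|i-l|)\ge l$. By (7), it follows that $|n_l|\le\bar h^l/2$ for large $N$. By continuity, $n$ exists on all of $[0,1]$. As $\varepsilon$ is arbitrary, $n_l\prec h^l$.

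Returning to the equation with $l=1$, we get $n_1'+bn_1\prec\lambda hN^{-\eta}$. Hence $n_1\prec hN^{-\eta}$.

**Step 3: the reduced system.** Put $\xi=p_0-np_+$. Then
$$
\xi'=(G_{00}-nG_{+0})\xi,\qquad p_+'=\bar u'\Omega_+(\bar u)p_+-\tilde Bp_++G_{+0}\xi,
$$
where $\tilde B=\hat B_{++}-G_{+0}n$. By Steps 1 and 2, $\tilde B_{il}\prec\lambda h^{i+l}$ and
$$
\tilde B_{11}=-\Omega_{01}\Omega_{10}\,bz^2+O_\prec(\lambda h^2N^{-\eta}).
$$
Finally put $y^+=O_+(U,\bar u)p_+$. Then $g=O_+(U,\bar u)G_{+0}$ and $B^+=O_+(U,\bar u)\tilde BO_+(\bar u,U)$. This conjugation preserves the entrywise bounds and changes the $(1,1)$ entry by $O_\prec(\lambda h^3)$. The claims about $T$, $\xi$ and the last row can be read off these formulas. ∎

### B.3 Averaging the induced damping

**Lemma 2.** *Let $H\le1/2$, and consider either*

1. *the layer itself, with $\nu=\frac12\sum_{t\ge1}\beta^2(1-\beta)^{t-1}t^{2H}$; or*
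2. *a graded system with $\lambda\le N^{1-\eta}$, with $\nu=\frac12\Gamma(1+2H)\ell^{1-2H}$.*

*Almost surely, for every smooth $f$, the function $f(U)\big(bz^2-\lambda h^2\nu(U)\big)$ is negligible at rate $\lambda h^2$. In case 2 this also holds with $\lambda\ell(U)$ in place of $b$.*

*Proof.* Cut $[0,1]$ into blocks of length $1/(\lambda h)$, rounded up to a multiple of $\tau$. The first block and any partial block contribute $O_\prec(h)$ to the integral. Across two adjacent blocks, smooth functions of $U$ vary by $O_\prec(N^{-\eta})$. It therefore suffices to show, for every later full block $J$ with left endpoint $t_J$, that
$$
\int_Jbz^2=\lambda h^2|J|\,\big(\nu(U(t_J))+O_\prec(N^{-\eta})\big). \tag{10}
$$

**Step 1: a Gaussian filter.** Extend $W$ to $\mathbb R$. Put $Z(t)=W(t)-\mathbb E_\omega W(t-\omega)$, where the law of the lag $\omega$ is as follows.

- In case 1, $\mathbb P(\omega=i\tau)=(1-\bar\gamma)\bar\gamma^{\,i-1}$ for $i\ge1$, and we use $Z$ at grid points.
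- In case 2, $\omega$ is exponential with rate $\bar b=\lambda\bar\ell$.

For now, $\bar\gamma\in(0,1)$ and $\bar\ell>0$ are deterministic multiples of $1/N$ in fixed compact ranges. Hölder continuity of $W$ and its at most linear growth give $Z\prec h$. With $\omega'$ an independent copy of $\omega$,
$$
\mathbb EZ^2=\mathbb E\omega^{2H}-\tfrac12\mathbb E|\omega-\omega'|^{2H}.
$$
Conditionally on $\omega\ne\omega'$, the variable $|\omega-\omega'|$ has the law of $\omega$. This event has probability $2\bar\gamma/(1+\bar\gamma)$ in case 1 and probability one in case 2. Writing $\bar\nu$ for $\nu$ at the frozen parameter, we get
$$
\tfrac12(1-\bar\gamma^2)\,\mathbb EZ^2=h^2\bar\nu\quad\text{(case 1)},\qquad
\bar b\,\mathbb EZ^2=\lambda h^2\bar\nu\quad\text{(case 2)}. \tag{11}
$$

In time units $1/\lambda$, the process $Z/h$ is stationary and Gaussian, with a spectral density bounded in $L^2$. In case 1 it is a stable filter of fractional Gaussian noise, whose density is bounded for $H\le1/2$. In case 2 the density at frequency $x$ is a constant multiple of $|x|^{1-2H}/(\bar\ell^2+x^2)$.

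The covariance is therefore square-summable or square-integrable. So the centered average $Q$ of $Z^2/h^2$ over a block has variance $O(1/(\lambda|J|))=O(h)$.

A Gaussian polynomial of degree two satisfies $\|Q\|_p\le(p-1)\|Q\|_2$ for $p\ge2$ (Janson, 1997, Chapter 5). There are $O(N^2)$ choices of a parameter and a block with grid endpoints. Markov's inequality and the Borel–Cantelli lemma give $Q\prec h^{1/2}$ for all of them simultaneously, almost surely.

Exhausting the parameter ranges by countably many compact sets, we may now let the parameter depend on the path. We choose $\bar\gamma$ or $\bar\ell$ by rounding $1-\beta(U(t_J))$ or $\ell(U(t_J))$.

**Step 2: case 1.** Let $z_j=u_j-\bar u((j-1)\tau)$. On token $j$ the lag decays exponentially from $z_j$, so the integral of $bz^2$ over this token is $\frac12(1-\gamma_j^2)z_j^2$. Also
$$
z_j=u_j-u_{j-1}+\gamma_{j-1}z_{j-1}.
$$
The sequence $Z(j\tau)$ obeys the same recursion with $W$ and $\bar\gamma$. On $J$ and the preceding block, each step thus multiplies $z_j-Z(j\tau)$ by $\bar\gamma$ and adds $O_\prec(\tau+hN^{-\eta})$. The preceding block has at least $1/h$ tokens, so $z_j-Z(j\tau)\prec hN^{-\eta}$ on $J$. With Step 1, this gives (10).

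**Step 3: case 2.** We have $(W-Z)'=\bar bZ$, so $Z/h$ is slow. The function $\zeta=u-\bar u-Z\prec h$ is absolutely continuous. On $J$ and the preceding block,
$$
\zeta'=-b\zeta-(b-\bar b)Z+O_\prec(1+\lambda\tau^H)
=-b\zeta-(b-\lambda\ell(U))Z+O_\prec(\lambda hN^{-\eta}).
$$
By (7), for $t\in J$ and any small $\varepsilon>0$,
$$
\zeta(t)=-\int_{t-N^\varepsilon/\lambda}^te^{-\Lambda(t',t)}(b-\lambda\ell(U))Z\,dt'+O_\prec(hN^{-\eta}).
$$
The factor $e^{-\Lambda(t',t)}Z(t')/h$ is slow in $t'\le t$. So (S) gives $\zeta\prec hN^{-\eta}$, and hence $z-Z\prec hN^{-\eta}$ on $J$. Step 1 now gives (10) with $\lambda\ell(U)$ in place of $b$. Applying (S) to the slow function $z^2/h^2$ gives (10) itself. ∎

### B.4 Proof of Theorems 1 and 3

**CASE I: $H<1/2$.** Put $\lambda_r=N^{(1-2H)^r}$ and $h_r=\lambda_r^{-H}$. Then $\lambda_{r+1}=\lambda_rh_r^2$ and $h_r\le h_{r+1}N^{-\eta}$.

Suppose that after $r\le d-2$ applications of Lemma 1, the unforced system on the indices $r,\dots,d$ is graded with rate $\lambda_r$ and profile $\ell_r$. This holds for $r=0$. Apply Lemma 1 again and shift the indices to start at zero. The new entries are $O_\prec(\lambda_{r+1}h_r^{i+l})$. By (8) and Lemma 2 with $f=c_{r+1}^2$, the new corner entry differs negligibly from $\lambda_{r+1}\ell_{r+1}(U)$. So the new system is graded with rate $\lambda_{r+1}$ and profile $\ell_{r+1}$.

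We can therefore apply Lemma 1 a total of $d$ times. At each step, earlier forcing terms are multiplied by the bounded matrix $T$. The composite change of variables is $I+O_\prec(h_{d-1})$ and preserves $y_d$. It produces coordinates $\xi_0,\dots,\xi_{d-1}$ with
$$
\xi_r'=-\tilde b_r\xi_r+\sum_{i<r}g_{ri}\xi_i,\qquad g_{ri}\prec N .
$$

Put $\Lambda_r(t)=\int_0^t\tilde b_r$. For $i<r$ we have $\lambda_r/\lambda_i\to0$, so (7) gives $\Lambda_r-\Lambda_i\le2$ for large $N$. The variables $e^{\Lambda_r}\xi_r$ thus solve a strictly triangular system with coefficients $O_\prec(N)$. Its propagator and the inverse of that propagator have norm $N^{O(1)}$. So the propagator of $\xi$ is $\operatorname{diag}(e^{-\Lambda_r})$ times a matrix with these two bounds.

Differences of solutions of (1) have $y_d=0$, and their other coordinates are taken in an orthonormal frame. Since $\Lambda_0(1)>\dots>\Lambda_{d-1}(1)$ for large $N$,
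$$
-\log\sigma_{d-r}(\Phi_N)=\Lambda_r(1)+O(\log N)=\lambda_r\Big(\int_0^1\ell_r(u)\,dt+o(1)\Big).
$$
This is the first claim of Theorem 3.

For the state itself, $y_d=1$ and $\xi(0)$ is bounded. For $t\ge t_0$, every $\xi_r(t)$ is smaller than any power of $1/N$. The first $d-1$ changes of variables are $I+O_\prec(h_{d-2})$. For the last one we use (8), where now $\Omega_{01}=c_d$. If $z$ is the lag at this last level, we obtain
$$
s_j-s_*(u_j)=c_d(u_j)\,z(j\tau)\,e_{d-1}(u_j)+O_\prec(h_{d-1}N^{-\eta}),\qquad j\tau\ge t_0. \tag{12}
$$
Since $z\prec h_{d-1}$, this is the bound in Theorem 1.

Within one token, $z$ changes by $O_\prec(\lambda_{d-1}h_{d-1}\tau)$. The mean square in Theorem 3 therefore equals $\int_{t_0}^1c_d(U)^2z^2\,dt+o(h_{d-1}^2)$. The last statement of Lemma 2, with $f=c_d^2/\ell_{d-1}$, evaluates this integral as
$$
h_{d-1}^2\Big(\frac{\Gamma(1+2H)}2\int_{t_0}^1c_d^2\,\ell_{d-1}^{-2H}\,dt+o(1)\Big).
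$$
This proves the second claim of Theorem 3, and with it the exactness of the exponent in Theorem 1.

**CASE II: $H\ge1/2$.** Apply Lemma 1 once, with $\lambda=N$ and $h=\tau^H$. By (7), $|\xi(t)|\le Ce^{-cNt}$. The vector $x=O_+(u(0),U)y^+$ satisfies
$$
x'=-Ax+f,\qquad x(0)=X(0),\qquad A\prec N^{1-2H},\qquad \int_0^1\|f\|\prec h .
$$
Because $T=I+O_\prec(h)$ and $\xi$ is exponentially small for $t\ge t_0$, it remains to compare $x$ with $X$.

If $H>1/2$, Grönwall's inequality gives $x-X\prec N^{1-2H}+h\prec N^{1-2H}$.

If $H=1/2$, then $\nu=1/2$ for every gate. Lemmas 1 and 2 give
$$
A=\tfrac12c_1(u)^2P(u)+\varrho\,P(U)+O_\prec(h),
$$
where $\varrho$ is negligible at rate one. Let $V(t,t')$ be the propagator of (2), and put $M=1+\sup\|x\|$. Variation of constants gives
$$
x(t)-X(t)=-\int_0^t\varrho\,V(t,t')P(U)x\,dt'+O_\prec(hM).
$$
The equation for $x$ gives $x(t)-x(t')\prec M|t-t'|+h$. Hence $V(t,\cdot)P(U)x/M$ is slow at rate one. By (S), $x-X\prec N^{-\eta}M$. Thus $M$ is bounded, and the claimed rate follows. ∎

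## C Limitations

Theorems 1 and 3 concern one layer on a scalar signal, without a short convolution or a decay gate. For vector inputs the transport depends on the path, and the corresponding cascade remains open. Theorem 2 places no restriction on the input.

We have not identified the order of convergence at $H=1/2$, and we do not claim that the order for $H>1/2$ is optimal. Theorem 3 is asymptotic at fixed $d$. At practical key dimensions and sequence lengths, only its first few scales can be expected to separate. Finally, our results describe what the layer retains. They do not by themselves predict the accuracy of a trained model, and we report no experiments.
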